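\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{Theor}{Theorem}
\newtheorem{Lemm}{Lemma}
\theoremstyle{remark}
\newtheorem*{Remar}{Remark}

\begin{document}

\begin{center}
{\Large On the number of wrong elements selected by Greedy Algorithms
for dictionaries with cumulative coherence less than one.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how many elements outside the support of a $k$-sparse vector a
Greedy Algorithm can select when the cumulative coherence $\mu$ lies
between $1/2$ and $1$. The Orthogonal Greedy Algorithm terminates within
$k\sqrt{\pi/(2(1-\mu))}$ steps, and for large $k$ this is sharp up to
$2k$. The Pure Greedy Algorithm, with any shrinkage, selects finitely many
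elements and converges exponentially if $\mu\le 3/4$. For every $\mu>3/4$
this can fail when the shrinkage parameter is small.
\end{abstract}

\paragraph*{Introduction.}
Throughout, $H$ is a real separable Hilbert space and $\D=\{g^i\}$ is a
dictionary, that is, a set of unit vectors with dense linear span. We work
with dictionaries whose {\it cumulative coherence}
\[
\mu_1(\D):=\sup_i\sum_{j\ne i}|\ip{g^i}{g^j}|
\]
is less than one. The two algorithms below (see \cite{T}) start from the
residual $f_0:=f\in H$. Given $f_m\ne0$, both select $g_{m+1}\in\D$ with
\[
|\ip{f_m}{g_{m+1}}|=t_m:=\max_{g\in\D}|\ip{f_m}{g}|.
\]
The maximum exists by (\ref{riesz}) below. If $f_m=0$, nothing more is
selected and all later residuals are zero.

{\sc Orthogonal Greedy Algorithm (OGA)} {\it The residual $f_{m+1}$ is $f$
minus its orthogonal projection onto the span of $g_1,\dots,g_{m+1}$.}

{\sc Pure Greedy Algorithm with shrinkage $s\in(0,1]$ (PGA($s$))} {\it The
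next residual is}
\[
f_{m+1}:=f_m-s\ip{f_m}{g_{m+1}}g_{m+1}.
\]
The usual PGA has $s=1$; for the role of $s<1$ see \cite{KS}. All our
results, including the lower bounds, hold however ties are broken.

Let $\Sigma_k(\D)$ be the set of linear combinations of at most $k$
elements of $\D$, let $\sigma_k(f)$ be the distance from $f$ to
$\Sigma_k(\D)$, and put $\A_0(\D):=\bigcup_k\Sigma_k(\D)$. For $0<p<2$ let
$|f|_p$ be the infimum of all $B$ such that $f$ is a limit of finite sums
$\sum c_ig^i$ with $\sum|c_i|^p\le B^p$. The class $\A^p(\D)$ consists of
all $f$ with $|f|_p<\infty$.

An element of $\D$ is {\it wrong} for $f\in\A_0(\D)$ if it does not occur
in the expansion of $f$. The following is a consequence of results of
J.~Tropp \cite{Tr} and of R.~Gribonval and P.~Vandergheynst \cite{GV}.

\medskip
\noindent{\bf Theorem A.} {\it If $\mu_1(\D)<1/2$ and $f\in\Sigma_k(\D)$,
then neither OGA nor PGA selects a wrong element. Hence OGA terminates
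within $k$ steps and PGA converges exponentially.}
\medskip

E.~D.~Livshitz \cite{L} proved that for $\mu_1(\D)<1/3$ PGA has the optimal
rate $m^{-1/p+1/2}$ on $\A^p(\D)$, $1\le p<2$. He also stated that for some
dictionary with finite $\mu_1(\D)$ it is slower than $m^{-1/2}$ even on
$\A_0(\D)$. Once $\mu_1(\D)>1/2$, wrong elements can be selected. Our
question is how many of them there can be.

For OGA a bound follows from the method of T.~Zhang \cite{Z} (see also
\cite{CDD}). If $\mu_1(\D)\le\mu<1$, the Gram matrix has condition number
at most $\varkappa=(1+\mu)/(1-\mu)$, and Theorem~1.2 of Livshitz and
V.~N.~Temlyakov \cite{LT} gives termination in
$O(k\varkappa\ln(\varkappa+1))$ steps. In general sparse regression a
factor linear in the condition number is unavoidable for OGA; see the
discussion in \cite{AS}. Cumulative coherence turns out to give a square
root, and we find the asymptotically exact constant. Put
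\[
L=L(\mu):=\sqrt{\frac{\pi}{2(1-\mu)}}.
\]

\begin{Theor}\label{ThO}
Let $\mu_1(\D)\le\mu<1$ and $k\ge1$. For $f\in\Sigma_k(\D)$ OGA terminates
after at most $Lk$ steps. For every $f\in H$ and $\eta>0$ its residuals
satisfy
\[
\|f_m\|\le C(\mu,\eta)\,\sigma_k(f),\qquad m\ge(1+\eta)Lk.
\]
\end{Theor}

\begin{Theor}\label{ThOlow}
For $1/2<\mu<1$ and all sufficiently large $k$ there are a dictionary $\D$
with $\mu_1(\D)\le\mu$ and $f\in\Sigma_k(\D)$ for which OGA needs more than
$(L-2)k$ steps to terminate.
\end{Theor}

PGA can return to an element, and a wrong element can cause further wrong
selections indefinitely. Y.~Luo, M.~Spindler and J.~K\"uck \cite{LSK}
studied how often PGA returns and derived polynomial rates under eigenvalue
conditions. We show that the supply of new elements runs out as long as
$\mu_1(\D)\le3/4$.

\begin{Theor}\label{ThP}
Let $\mu_1(\D)\le\mu\le3/4$, $0<s\le1$ and $f\in\Sigma_k(\D)$. The number
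$n$ of distinct wrong elements ever selected by PGA($s$) satisfies
\[
n\le\frac{\mu k}{3-4\mu}\quad\text{if }\mu<\frac34,\qquad
n\le2^{11}k^2\quad\text{if }\mu=\frac34 .
\]
Moreover, $\|f_m\|\le\|f\|\exp\bigl(-\frac{sm}{8(k+n)}\bigr)$ for all
$m\ge0$.
\end{Theor}

A stable form of this count gives a Lebesgue-type inequality, and with it
the optimal rate on the whole scale $\A^p(\D)$, including $p<1$.

\begin{Theor}\label{ThPp}
Let $\mu_1(\D)\le\mu<3/4$ and $0<s\le1$. There are $C,\gamma>0$, depending
only on $\mu$, such that for every $f\in H$ the residuals of PGA($s$)
satisfy
\begin{equation}\label{leb}
\|f_m\|\le C\sigma_k(f)+e^{-\gamma s(m-l)/k}\|f_l\|,\qquad
k\ge1,\quad 0\le l\le m.
\end{equation}
If $0<p<2$ and $f\in\A^p(\D)$, then
$\|f_m\|\le C(\mu,s,p)|f|_p\,m^{-1/p+1/2}$ for $m\ge1$.
\end{Theor}

The constant $3/4$ cannot be increased in either of the last two theorems.

\begin{Theor}\label{ThPlow}
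Let $3/4<\mu<1$, and let $s\in(0,1)$ be so small that
$\sqrt{1-\mu}<\frac{1-s}{2-s}$. There are a dictionary $\D$ with
$\mu_1(\D)\le\mu$, an element $f\in\A_0(\D)$ and $C,\beta>0$ such that
PGA($s$) selects infinitely many distinct elements and
\[
\|f_m\|\ge Cm^{-\beta},\qquad m\ge1.
\]
\end{Theor}

Without shrinkage, too, exponential convergence is lost before the
cumulative coherence reaches one.

\begin{Theor}\label{ThPone}
In $\ell_2(\mathbb Z)$ let $g^i=\frac45e_i-\frac35e_{i+1}$,
$i\in\mathbb Z$, so that $\mu_1(\D)=24/25$. For $f=g^1+\dots+g^{15}$,
PGA($1$) selects infinitely many distinct elements and
$\|f_m\|^{1/m}\to1$.
\end{Theor}

Thus $3/4$ is the exact threshold for exponential convergence on $\A_0(\D)$
to hold for every $s$. We do not determine the threshold for the single
value $s=1$; Theorems~\ref{ThP} and~\ref{ThPone} place it in $[3/4,24/25]$.

The proofs rest on diagonal dominance of the Gram matrix. Greedy selection
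under a different hypothesis, diagonal dominance of its inverse, is studied
in \cite{KKMM}.

\paragraph*{Properties of diagonally dominant Gram matrices.}
Fix $\mu<1$ and put $\e:=1-\mu$. Call a matrix $A$ {\it admissible} if it
is symmetric, has nonnegative entries and zero diagonal, and has row sums
at most $\mu$. If $\mu_1(\D)\le\mu$, then $A_{ij}=|\ip{g^i}{g^j}|$,
$i\ne j$, defines an admissible matrix. By the Schur test its norm on
$\ell_2$ is at most $\mu$. So the Gram matrix has spectrum in $[\e,2]$, and
\begin{equation}\label{riesz}
\e\sum c_i^2\le\Bigl\|\sum c_ig^i\Bigr\|^2\le2\sum c_i^2,\qquad
\sum\ip{\psi}{g^i}^2\le2\|\psi\|^2\quad(\psi\in H).
\end{equation}

We write $(\cdot,\cdot)$ for the scalar product of coefficient vectors.
Inequalities between such vectors are coordinatewise. For admissible $A$
and a finite set of indices $V$, let $A_V$ be the corresponding submatrix
and
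\[
R_V:=(I-A_V)^{-1}=I+A_V+A_V^2+\cdots .
\]
Vectors and matrices on $V$ are extended by zero. The entries of $R_V$ are
nonnegative and do not decrease when $V$ grows.

Fix a set $S$ of at most $k$ indices. For $V\supset S$ define
\[
u:=R_V\one_S,\qquad v:=R_V\one_V,\qquad \delta:=\mu\one_V-A_V\one_V\ge0,
\]
\[
\Delta:=(\delta,\one_V),\qquad X:=(\delta,u),\qquad Y:=(\delta,v).
\]
Thus $\delta_i$ is the coherence that $i$ still has available for indices
outside $V$. We have $1\le v_i\le1/\e$ on $V$. Since
$(I-A_V)\one_V=\e\one_V+\delta$,
\begin{equation}\label{Rdelta}
R_V\delta=\one_V-\e v .
\end{equation}
For $j\notin V$ put $V':=V\cup\{j\}$, mark the objects belonging to $V'$
with primes, and set
\[
a:=(A_{ij})_{i\in V},\qquad x:=(a,u),\qquad y:=(a,v),
\]
\[
h:=R_{V'}e_j,\qquad \omega:=\e(1+y)h_j .
\]
The first lemma is the classical bordering formula for an inverse matrix,
with some consequences.

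\begin{Lemm}\label{Lborder}
We have $h_j=(1-(a,R_Va))^{-1}\ge1+(a,a)$. For any vector $\xi$, with
$\zeta:=\xi_j+(a,R_V\xi)$,
\begin{equation}\label{border}
R_{V'}\xi=R_V\xi+\zeta h,\qquad
(\xi,R_{V'}\xi)=(\xi,R_V\xi)+\zeta^2h_j .
\end{equation}
Furthermore, $\e\le\omega\le1$ and
\begin{equation}\label{uv}
u'=u+xh,\qquad v'=v+(1+y)h,\qquad(\delta',h)=1-\omega,
\end{equation}
\begin{equation}\label{XY}
X'=X-x\omega,\qquad Y'=Y+1-(1+y)\omega .
\end{equation}
\end{Lemm}

\begin{proof}
Direct multiplication gives, on $V'$,
\[
(I-A_{V'})(e_j+R_Va)=(1-(a,R_Va))e_j,\qquad
(I-A_{V'})R_V\xi=\xi-\zeta e_j .
\]
Apply $R_{V'}$. The first identity gives the formula for $h_j$, and the
lower bound follows from $h_j>0$ and $(a,R_Va)\ge(a,a)$. The second gives
the first formula in (\ref{border}). Its $j$-th coordinate reads
$(h,\xi)=\zeta h_j$, which gives the other one.

Taking $\xi=\one_S$ and $\xi=\one_{V'}$ we obtain $u'$ and $v'$. By
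(\ref{Rdelta}),
\[
0\le(\delta',h)=(R_{V'}\delta')_j=1-\e v_j'=1-\omega .
\]
Finally, $\delta'=\delta-a$ on $V$. Hence $X'=X-x+x(1-\omega)$ and
$Y'=Y-y+(1+y)(1-\omega)$.
\end{proof}

Now consider a chain $S=V_0\subset V_1\subset\dots\subset V_n$ in which one
index is added at a time. Let $\Delta_l,X_l,Y_l$ belong to $V_l$, and let
$a^l,x_l,y_l$ belong to the passage from $V_{l-1}$ to $V_l$.

\begin{Lemm}\label{Lcount}
For every such chain
\begin{equation}\label{county}
Y_n+\e\sum_{l=1}^n(1+y_l)^2\bigl(1+(a^l,a^l)\bigr)\le n+\mu k,
\end{equation}
\begin{equation}\label{countx}
\sum_{l=1}^n\min(1,x_l^2)\le(L-1)k .
\end{equation}
\end{Lemm}

\begin{proof}
By (\ref{Rdelta}), $Y_0=\sum_{i\in S}(1-\e v_i)\le\mu k$. Summing the
second formula in (\ref{XY}) along the chain and using the lower bound for
$h_j$, we get (\ref{county}).

For (\ref{countx}) we use the rescaled Mills ratio
\[
M(z):=\int_0^\infty e^{-\e(z\theta+\theta^2/2)}\,d\theta,\qquad z\ge0 .
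\]
It is positive, decreasing and convex, and
\begin{equation}\label{mills}
M(0)=L,\qquad -M'(z)+\e zM(z)=1 .
\end{equation}
Put $\Phi(x,y):=xM(y/x)$ for $x>0$ and $\Phi(0,y):=0$. On the quadrant
$x,y\ge0$ this function is continuous, convex and positively homogeneous,
and therefore subadditive. Define
\[
\Psi(V):=\sum_{i\in V}\delta_i\Phi(u_i,v_i)\ge0 .
\]
Using (\ref{uv}), subadditivity twice, and $\omega\ge\e(1+y)$, we obtain
\begin{align*}
\Psi(V')&\le\sum_{i\in V}(\delta_i-a_i)\Phi(u_i,v_i)
 +(\delta',h)\Phi(x,1+y)\\
&\le\Psi(V)-\Phi(x,y)+\bigl(1-\e(1+y)\bigr)\Phi(x,1+y).
\end{align*}
If $x=0$, this says that $\Psi(V')\le\Psi(V)$. If $x>0$, put $z=(1+y)/x$.
By the convexity of $M$ and (\ref{mills}),
\begin{align*}
\Psi(V)-\Psi(V')&\ge x\bigl(M(z-1/x)-M(z)\bigr)+x^2\e zM(z)\\
&\ge-M'(z)+x^2\e zM(z)\ge\min(1,x^2).
\end{align*}
So the sum in (\ref{countx}) is at most $\Psi(S)$. For $V=S$ we have $u=v$,
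whence $\Psi(S)=M(1)Y_0\le\mu M(1)k$. It remains to note that
\[
L-\mu M(1)=M(0)-M(1)+\e M(1)\ge-M'(1)+\e M(1)=1 .\qedhere
\]
\end{proof}

We now connect these inequalities with the algorithms. Let
$\mu_1(\D)\le\mu$ and $A_{ij}=|\ip{g^i}{g^j}|$ for $i\ne j$. Write
$f=\varphi+\psi$, where $\varphi$ is a combination of $g^i$, $i\in S$. If
$V$ consists of $S$ and the indices selected in the first $m$ steps, then
\begin{equation}\label{rep}
f_m=\psi+\sum_{i\in V}c_ig^i .
\end{equation}
The distance from $f_m$ to the span of $\{g^i\}_{i\in V}$ is at most
$\|\psi\|$, and the Gram matrix of these elements has no eigenvalue below
$\e$. Therefore
\begin{equation}\label{resid}
\|f_m\|^2\le\|\psi\|^2+\frac1\e\sum_{i\in V}\ip{f_m}{g^i}^2 .
\end{equation}
The norms $\|f_m\|$ do not increase, and for PGA($s$)
\begin{equation}\label{energy}
\|f_{m+1}\|^2=\|f_m\|^2-s(2-s)t_m^2\le\|f_m\|^2-st_m^2 .
\end{equation}

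\begin{Lemm}\label{Lselect}
Suppose the algorithm selects at least $n\ge1$ distinct indices outside
$S$. Form a chain by adding the first $n$ of them in the order of their
first selection, and let $\tau>0$ be the least value of $t_m$ at these $n$
selections. Then there are $\zeta_1,\dots,\zeta_n\ge0$ with
$\sum\zeta_l^2\le2\|\psi\|^2/\e$ such that
\[
1\le x_l+\zeta_l/\tau\quad\text{for OGA},\qquad
1\le y_l+\zeta_l/\tau\quad\text{for PGA($s$)} .
\]
\end{Lemm}

\begin{proof}
Put $\xi_i=|\ip{\psi}{g^i}|$, and let $\zeta_l$ be the number $\zeta$ of
Lemma~\ref{Lborder} for the passage from $V_{l-1}$ to $V_l$. By
(\ref{border}) and (\ref{riesz}),
$\sum\zeta_l^2\le(\xi,R_{V_n}\xi)\le2\|\psi\|^2/\e$.

Let the $l$-th new index $j$ be first selected at the residual $f_m$. Then
(\ref{rep}) holds with $V=V_{l-1}$, and so
\[
|c_i|-(A_V|c|)_i\le|\ip{f_m}{g^i}|+\xi_i,\qquad i\in V .
\]
Since $R_V$ is nonnegative, $|c|\le t_mv+R_V\xi$. Consequently
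\[
t_m=|\ip{f_m}{g^j}|\le\xi_j+(a^l,|c|)\le t_my_l+\zeta_l .
\]
For OGA we have $\ip{f_m}{g^i}=0$ on $V\setminus S$, so $v$ and $y_l$ may
be replaced by $u$ and $x_l$. Now divide by $t_m\ge\tau$.
\end{proof}

\paragraph*{Construction of dictionaries.}
Every admissible $A$ gives a dictionary $g^i=(I-A)^{1/2}e_i$ with Gram
matrix $I-A$ and $\mu_1(\D)\le\mu$. (If $A$ is finite, one may add
infinitely many orthonormal elements orthogonal to these.) For such a
dictionary, if $f_m=\sum c_ig^i$, then the numbers $r_i=\ip{f_m}{g^i}$ form
the vector $r=c-Ac$.

We build $A$ one index at a time. Each new index takes the same fraction of
the available coherence from all earlier ones.

\begin{Lemm}\label{Lattach}
Let $A_V$ be admissible, $N\ge2$ and $\Delta\le\mu N$. Add an index $j$
with $a=\delta/N$. Then $A_{V'}$ is admissible and
\[
x=X/N,\qquad y=Y/N,\qquad h_j\le(1-1/N)^{-1},\qquad\Delta'\le\mu(N-1).
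\]
\end{Lemm}

\begin{proof}
We have $a\le\delta$, and the new row has sum $\Delta/N\le\mu$. The
formulas for $x$ and $y$ hold by definition. By (\ref{Rdelta}),
$(a,R_Va)\le\Delta/N^2\le1/N$, which bounds $h_j$. Finally,
$\Delta'=(1-2/N)\Delta+\mu\le\mu(N-1)$.
\end{proof}

Fix $b>1$ with $\e(1+b)<1$. Start with a set $S$ of $k\ge2$ indices, and
let all off-diagonal entries of $A_S$ equal $(1-\mu/b)/(k-1)$. On $S$ we
then have $u_i=v_i=b/\mu$ and $\delta_i=\mu/b-\e>0$. Hence
\[
X_0=Y_0=bN_0,\qquad\Delta_0=\mu N_0,\qquad\text{where }
N_0:=k\Bigl(\frac1b-\frac\e\mu\Bigr).
\]
Label the new indices $1,2,\dots$, and pass from $V_l=S\cup\{1,\dots,l\}$
to $V_{l+1}$ by Lemma~\ref{Lattach} with $N=N_l$. The numbers $N_l$,
$l\ge1$, will be specified below. By the lemma, the construction can
continue as long as $N_l\ge2$ and $N_l\ge N_{l-1}-1$. Note that for
$j\notin S$ the entry $A_{ij}$ is the same for all $i\in S$.

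\paragraph*{Proof of Theorem~\ref{ThO}.}
Suppose OGA makes $m>k$ selections. They are distinct, so $n\ge m-k$ of
them lie outside $S$. By Lemma~\ref{Lselect},
$1\le\min(1,x_l)+\zeta_l/\tau$. The triangle inequality in $\mathbb R^n$
and (\ref{countx}) give
\[
\sqrt{m-k}\le\sqrt{(L-1)k}+\sqrt{2/\e}\,\|\psi\|/\tau .
\]
For $f\in\Sigma_k(\D)$ take $\psi=0$ to get $m\le Lk$.

Now let $f$ be arbitrary, $m\ge(1+\eta)Lk$ and $f_m\ne0$. The same
inequality gives $k\tau^2\le C_1(\mu,\eta)\|\psi\|^2$. We have
$\tau=t_{m'}$ for some $m'<m$. In (\ref{resid}) for $f_{m'}$ only the terms
with $i\in S$ can be nonzero. Hence
\[
\|f_m\|^2\le\|f_{m'}\|^2\le\|\psi\|^2+k\tau^2/\e\le(1+C_1/\e)\|\psi\|^2 .
\]
Take the infimum over $\varphi\in\Sigma_k(\D)$. $\square$

\begin{Remar}
For $\psi=0$ the argument uses only the Gram matrix of $V_n$. So the first
assertion of Theorem~\ref{ThO} also holds for redundant dictionaries,
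provided the greedy selections exist. It suffices that every subset of at
most $Lk+1$ elements has cumulative coherence at most $\mu$.
\end{Remar}

\paragraph*{Proof of Theorem~\ref{ThOlow}.}
Since $\e<1/2$, the construction is available for all $b>1$ close to $1$.
Let $k$ be so large that $N_0\ge\sqrt k\ge2$. Take $N_l:=X_l/b$, and stop
at the first $n$ with $N_n<\sqrt k$. Then $x=b$ at every stage. Let
$\omega_l$ belong to the passage from $V_l$ to $V_{l+1}$. By (\ref{XY}),
\[
N_{l+1}=N_l-\omega_l,\qquad \e\le\omega_l\le1 .
\]
So the construction is legitimate and $n$ is finite.

We first show that OGA needs $k+n$ steps for $f=\sum_{i\in S}g^i$. Suppose
that so far it has selected only a proper subset $W$ of $\{1,\dots,n\}$,
and put $V=S\cup W$. The coefficients of the residual equal $1$ on $S$.
Thus $r$ takes a single value $\rho$ on $S$ and vanishes on $W$. Here
$k\rho=\|f_m\|^2>0$, and $c=\rho R_V\one_S$. Let $j$ be the least index in
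$\{1,\dots,n\}\setminus W$. Then $V\supset V_{j-1}$, so
\[
|r_j|=(Ac)_j\ge\rho\,(AR_{V_{j-1}}\one_S)_j=\rho b>\rho .
\]
Hence the next selected element is again wrong. So OGA selects all $n$
wrong elements first. By linear independence it must then select all
elements of $S$.

It remains to estimate $n$. Put $z_l=Y_l/N_l$ and
$\theta_l=\sum_{i<l}1/N_i$. In the passage from $V_l$ to $V_{l+1}$ we have
$y=z_l$, and (\ref{XY}) gives $Y_{l+1}-z_lN_{l+1}=1-\omega_l$. Therefore
\[
z_{l+1}-z_l=\frac{1-\omega_l}{N_l-\omega_l}\le\frac1{N_l},
\qquad\text{so}\quad z_l\le b+\theta_l .
\]
Let $\e_k=\e(1-k^{-1/2})^{-2}$. By the bound for $h_j$ in
Lemma~\ref{Lattach}, for $l<n$
\[
\ln\frac{N_l}{N_{l+1}}\le\frac{\omega_l}{N_l-1}
\le\e_k(1+b+\theta_l)(\theta_{l+1}-\theta_l).
\]
Summation gives $N_l\ge N_0E(\theta_l)$ for $l\le n$, where
\[
E(\theta):=\exp\bigl(-\e_k((1+b)\theta+\theta^2/2)\bigr).
\]
Since $E$ decreases,
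\[
n=\sum_{l<n}N_l(\theta_{l+1}-\theta_l)\ge
N_0\int_0^{\theta_n}E(\theta)\,d\theta .
\]
As $k\to\infty$ we have $\e_k\to\e$ and $E(\theta_n)\le N_n/N_0\to0$, so
$\theta_n\to\infty$. Thus
\[
\liminf_{k\to\infty}\frac{k+n}{k}\ge
1+\Bigl(\frac1b-\frac\e\mu\Bigr)M(1+b).
\]
By (\ref{mills}), $\e M(2)/\mu<2\e M(2)<1$. Also $-M'\le1$, so
$M(2)\ge L-2$. Hence the right-hand side exceeds $L-2$ at $b=1$, and
therefore also for some $b>1$ close to $1$. $\square$

\paragraph*{Proof of Theorem~\ref{ThP}.}
Apply Lemma~\ref{Lselect} with $\psi=0$ to the first $n$ wrong elements,
and label them $1,\dots,n$. Then $y_l\ge1$ for all $l$, and (\ref{county})
gives $4\e n\le n+\mu k$. For $\mu<3/4$ this is the required bound.

Let $\mu=3/4$, so that $\e=1/4$. Applying (\ref{county}) to each initial
part of the chain, we get
\[
\sum_{l=1}^n(a^l,a^l)\le k,\qquad \Delta_l\le Y_l\le k\quad(0\le l\le n).
\]
The entries $A_{ij}$ with $i\in V_l$, $j\notin V_l$ have sum at most
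$\Delta_l$. We use this for $l=0$, and then sum it over $1\le l<n$:
\[
\sum_{i\in S}\sum_{j=1}^nA_{ij}\le k,\qquad
\sum_{1\le i<j\le n}(j-i)A_{ij}\le kn .
\]
On the other hand, $y_l\ge1$ and $v\le4$ show that the coordinates of each
$a^l$ have sum at least $1/4$. Suppose $n\ge16k$. Then the entries $A_{ij}$
with $1\le i<j\le n$ and $j-i\le8k$ have sum at least
\[
n/4-k-n/8\ge n/16 .
\]
There are at most $8kn$ of them, and their squares have sum at most $k$.
The Cauchy--Schwarz inequality gives $(n/16)^2\le8k^2n$, that is,
$n\le2^{11}k^2$.

Finally, let $n$ be the total number of wrong elements selected. By
(\ref{resid}), $\|f_m\|^2\le4(k+n)t_m^2$. Now (\ref{energy}) gives
$\|f_{m+1}\|^2\le\bigl(1-\frac{s}{4(k+n)}\bigr)\|f_m\|^2$. $\square$

\paragraph*{Proof of Theorem~\ref{ThPp}.}
Since $4\e>1$, there is a positive integer $B=B(\mu)$ with
$2\sqrt{\e B}-\sqrt{B+1}\ge\sqrt2$. Write $f=\varphi+\psi$ as before.

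Suppose first that at least $n=Bk$ distinct indices outside $S$ are
selected in the first $m$ steps. By Lemma~\ref{Lselect},
$2\le(1+y_l)+\zeta_l/\tau$. The triangle inequality and (\ref{county}) give
\[
2\sqrt{\e n}\le\sqrt{n+k}+\sqrt2\,\|\psi\|/\tau,
\]
whence $k\tau^2\le\|\psi\|^2$. Applying (\ref{resid}) at the selection
where $\tau$ is attained, we obtain $\|f_m\|^2\le(4B+5)\|\psi\|^2$.

Otherwise (\ref{resid}) and (\ref{energy}) give, for all $l<m$,
\[
\|f_{l+1}\|^2-\|\psi\|^2\le
\Bigl(1-\frac{s}{4(B+1)k}\Bigr)\bigl(\|f_l\|^2-\|\psi\|^2\bigr).
\]
In both cases (\ref{leb}) holds with $\|\psi\|$ in place of $\sigma_k(f)$,
$C=\sqrt{4B+5}$ and $\gamma=1/(8B+8)$. Take the infimum over $\varphi$.

Let $f\in\A^p(\D)$ and $\alpha=1/p-1/2$. By (\ref{riesz}),
$\|f\|\le\sqrt2|f|_p$. Keeping the $k$ largest coefficients of a finite sum
and passing to the limit, we also get
$\sigma_k(f)\le\sqrt2|f|_pk^{-\alpha}$. Choose $K\ge2$ with
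$3^\alpha e^{-\gamma sK/2}\le1/2$. For $m\ge K$ apply (\ref{leb}) with
$k=\lfloor m/K\rfloor$ and $l=\lfloor m/2\rfloor\ge m/3$:
\[
m^\alpha\|f_m\|\le\sqrt2\,C(2K)^\alpha|f|_p+\tfrac12\,l^\alpha\|f_l\| .
\]
For $m<K$ we have $m^\alpha\|f_m\|\le\sqrt2K^\alpha|f|_p$. By induction,
$m^\alpha\|f_m\|\le2\sqrt2\,C(2K)^\alpha|f|_p$ for all $m\ge1$. $\square$

\paragraph*{Proof of Theorem~\ref{ThPlow}.}
By the assumption on $s$ there is $b>1/(1-s)$ with $\e(1+b)^2<1$. Fix $k$
so large that $N_0\ge2$ and
\[
\lambda:=1-\e(1+b)^2(1-1/N_0)^{-1}>0 .
\]
In the construction take $N_l:=Y_l/b$, so that $y=b$ at every stage. By
(\ref{XY}), Lemma~\ref{Lattach} and induction,
\begin{equation}\label{grow}
\lambda\le Y_{l+1}-Y_l\le1 .
\end{equation}
So $N_l$ increases, and we obtain an infinite admissible matrix.

Let $v^l=R_{V_l}\one_{V_l}$. Adding the index $i+1$ multiplies the old
coordinates of $\delta$ by $1-1/N_i$. Hence, if $0<\eta<1/b$ and
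$0\le j-1-l\le\eta Y_l$, then by (\ref{grow})
\[
(Av^l)_j=b\,\frac{Y_l}{Y_{j-1}}\prod_{i=l}^{j-2}\Bigl(1-\frac1{N_i}\Bigr)
\ge b\,\frac{1-\eta b}{1+\eta}.
\]
Fix $\eta<1-s$ so small that the last expression is at least
$(1+\eta)/(1-s)$. Put
\[
n_0=0,\quad n_{q+1}=n_q+1+\lfloor\eta Y_{n_q}\rfloor,\quad
U_q=V_{n_q},\quad w^q=(1-s)v^{n_q}.
\]
Then $\eta\le w^q\le1/\e$ on $U_q$, and
\begin{equation}\label{w}
w^q=Aw^q+1-s\ \text{ on }U_q,\qquad
Aw^q\ge1+\eta\ \text{ on }U_{q+1}\setminus U_q .
\end{equation}
Since $Y_l\ge\lambda l$ and $n_1\ge1$, we also have
$n_{q+1}\ge(1+\lambda\eta)^q$.

Take $f=\sum_{i\in S}w_i^0g^i$, and let $c(m)$ be the coefficient vector of
$f_m$. We claim that for $\tau>0$
\begin{equation}\label{barrier}
c(m)\ge\tau w^q\ \text{ and }\ t_m\ge\tau\quad\Longrightarrow\quad
c(m+1)\ge\tau w^q .
\end{equation}
Indeed, a step at the index $i$ replaces $c_i$ by
$c_i-sr_i=(1-s)c_i+s(Ac)_i\ge0$. This suffices if $i\notin U_q$. If
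$r_i<0$, the coefficient increases. If $i\in U_q$ and $r_i=t_m$, its new
value is $(Ac)_i+(1-s)t_m\ge\tau w_i^q$ by (\ref{w}).

Put $\theta=\e\eta$. By (\ref{energy}), $t_m\to0$. Let $m_q$ be the first
$m$ with $t_m\le\theta^q$. We prove by induction that
\begin{equation}\label{ind}
c(m_q)\ge\theta^qw^q .
\end{equation}
For $q=0$ this follows from (\ref{barrier}). Assume (\ref{ind}) for some
$q$. At time $m_q$ we have $c_j\ge\eta\theta^q$ on $U_q$. On
$U_{q+1}\setminus U_q$, (\ref{w}) gives
\[
c_j=(Ac)_j+r_j\ge(1+\eta)\theta^q-\theta^q=\eta\theta^q .
\]
So $c(m_q)\ge\theta^{q+1}w^{q+1}$. By (\ref{barrier}) this inequality
persists up to time $m_{q+1}$, which completes the induction.

By (\ref{ind}), all of $1,\dots,n_q$ have been selected by time $m_q$. In
particular, $m_{q+1}\ge(1+\lambda\eta)^q$. Given $m\ge1$, take the least
$q$ with $(1+\lambda\eta)^q>m$. Then $m<m_{q+1}$, and
\[
\|f_m\|\ge t_m>\theta^{q+1}\ge\theta^2m^{-\beta},\qquad
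\beta=\frac{\ln(1/\theta)}{\ln(1+\lambda\eta)}.\quad\square
\]

\paragraph*{Proof of Theorem~\ref{ThPone}.}
The system $\{g^i\}$ is the image of the standard basis under an invertible
operator, so it is a dictionary. Its Gram matrix is $I-A$, where
$(Ac)_i=\rho(c_{i-1}+c_{i+1})$ and $\rho=12/25$. A step at $i$ replaces
$c_i$ by $(Ac)_i$; this linear map preserves nonnegativity. A selected
index lies in the support of $c(m)$ or next to it. So $c(m)\ge0$, and its
support is an interval that never shrinks.

Suppose that only finitely many indices are selected. After shifting time
and indices, we may assume that the support is always $V=\{1,\dots,N\}$,
where $N\ge15$.

We first reduce to a run in which $r\ge0$ on $V$. Let $d(0)=R_V\one_V$, and
obtain $d(m)$ by applying the same linear maps as for $c(m)$. These maps
preserve the properties $d>0$ and $d\ge Ad$ on $V$. Hence the ratio of any
two coordinates of $d(m)$ on $V$ is at least $\rho^N$. The number
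$\alpha_m=\min_Vc_i(m)/d_i(m)$ does not decrease with $m$, and the
corresponding maximum does not increase. So $\alpha_m\to\alpha>0$, and the
coordinates of $c(m)$ on $V$ are comparable uniformly in $m$. By
(\ref{resid}) and (\ref{energy}), $\|f_m\|$ drops by at least a fixed
factor at each step. Therefore there is $T$ such that every index of $V$ is
selected during any $T$ consecutive steps.

Choose $m_q\to\infty$ so that $c(m_q)/d_1(m_q)$ and $d(m_q)/d_1(m_q)$
converge and, for each $l$, the index selected at time $m_q+l$ is
eventually constant. In the limit we get sequences $c^*(l)$ and $d^*(l)$
driven by the same maps. The selection rule is closed and scale invariant,
so $c^*$ is a run of PGA($1$). It stays in $V$ and selects every index of
$V$ during any $T$ steps. At every time the vector $c^*-\alpha d^*$ is
nonnegative and has a zero in $V$.

This vector never has two adjacent positive coordinates. Otherwise they
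would stay positive, and positivity would spread over all of $V$. Hence
each coordinate vanishes right after it is selected, and $c^*=\alpha d^*$
after $T$ steps. Discarding these steps, we obtain a run with $r\ge0$ on
$V$ at all times.

In this run $t_m>0$ and $t_m\to0$. Choose $m\ge T$ with $t_m\le t_l$ for
all $l\le m$. We compare the times of last selection, as in D.~Dhar's
analysis of recurrent sandpiles \cite{Dh}. Each earlier step, at an index
$j$, set $r_j$ to zero and added at least $\rho t_m$ to $r_{j-1}$ and
$r_{j+1}$. So each pair $\{i,i+1\}\subset V$ contributes at least
$\rho t_m$ to $r(m)$ at the end whose last selection came first.

Let $\theta=3/4$, so that $\rho(\theta+\theta^{-1})=1$. The vector
$z=\rho R_Ve_1$ has positive decreasing coordinates
\[
z_i=\frac{\theta^i-\theta^{2N+2-i}}{1-\theta^{2N+2}},\qquad1\le i\le N .
\]
Since $c=R_Vr$, at time $m$ we get
\[
t_m\ge|r_0|=\rho c_1=(z,r)\ge\rho t_m\sum_{i=2}^Nz_i
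\ge\frac{12}{25}\Bigl(\frac94-7\theta^{N+1}\Bigr)t_m>t_m,
\]
because $7\theta^{16}<1/6$. This contradiction shows that infinitely many
indices are selected.

Return to the original run. For every $n$ there is a time $m_0$ at which
$c$ is positive on $n$ disjoint pairs of adjacent indices. A step inside a
pair leaves the smaller of its two coefficients at least $\rho$ times what
it was. During $m$ further steps some pair is visited at most $m/n$ times.
By (\ref{riesz}), $\|f_{m_0+m}\|\ge C_n\rho^{m/n}$ with $C_n>0$. Hence
$\liminf\|f_m\|^{1/m}\ge\rho^{1/n}$ for every $n$. Since
$\|f_m\|\le\|f\|$, the limit equals one. $\square$

\end{document}
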